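# A One-Sum Regret Proof for Online Learning with a Human Cognitive Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Endowment-induced Online Gradient Descent (E-OGD) takes a longer step on each example that it classifies correctly. The main theorem of Oiwa and Nakagawa (2014) bounds its weighted regret by $2\sqrt2RG(1+\gamma)\sqrt T$. In this paper we 1) prove this bound, with the same constant, by a single telescoping sum with no remainder, 2) obtain a stochastic guarantee from the same sum, and 3) show that the printed theorem needs two corrections, both of which its original proof uses implicitly. The weight of a round must count the prediction made in that round, and the comparator must have norm at most $R$. The statement is false without either correction.

## 1 Introduction

Users dislike seeing a classifier fail on an example that it once handled correctly. Oiwa and Nakagawa (2014) model this reaction by multiplying the loss of such examples by $1+\gamma$, and they design E-OGD for the resulting objective. We call the extended version of their work the source paper. Its main result, Theorem 3, is a regret bound for E-OGD.

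The original proof follows Zinkevich (2003). It splits the regret into a sum of distances and a sum of step widths. The first is handled by summation by parts and the second by a series estimate. Our observation is that the split can be avoided. For a suitable quantity $q_t\in[1,2]$, the regret of round $t$ is at most a fixed multiple of

$$\sqrt t\,q_{t+1}-\sqrt{t-1}\,q_t ,$$

and the theorem follows by addition.

We prove the full statement that the original argument establishes. It differs from the printed statement in two places:

- **The index of the weights**: The printed definition counts correct predictions before round $t$. The original proof also counts round $t$ itself. With the printed definition, we show that the regret can be linear for every $\gamma>0$.
- **The norm of the comparator**: The printed theorem bounds only the iterates by $R$. The original proof applies this bound to the comparator too, and it cannot be dropped.

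### 1.1 Notations

The datum of round $t$ is $z_t=(\mathbf x_t,y_t)\in\mathbb R^n\times\{-1,1\}$, and $z_{1:t}$ lists the first $t$ data. Norms are Euclidean. The set $\mathcal W\subset\mathbb R^n$ is closed and convex and contains $\mathbf 0$. The projection onto it is $\Pi_{\mathcal W}$. Every loss $\ell(\cdot;z)$ is convex, and $\ell_t=\ell(\cdot;z_t)$. We fix $R,G>0$ and $\gamma\ge0$, and put

$$B=\sqrt2RG(1+\gamma).$$

## 2 Sequential Learning

The learner starts from $\mathbf w_1=\mathbf 0$. In round $t$ it predicts $\hat y_t=\mathrm{sgn}\langle\mathbf w_t,\mathbf x_t\rangle$, with any convention for ties, and then observes $y_t$. Online Gradient Descent (OGD) takes a gradient or subgradient $\mathbf g_t$ of $\ell_t$ at $\mathbf w_t$ and moves to

$$\mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta_t\mathbf g_t).\tag{1}$$

Our regret proof relies on two basic facts only. For all $\mathbf u\in\mathcal W$ and $\mathbf v\in\mathbb R^n$,

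$$\|\Pi_{\mathcal W}(\mathbf v)-\mathbf u\|\le\|\mathbf v-\mathbf u\|,\tag{2}$$

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle.\tag{3}$$

The first is the Pythagorean property of projections (Bansal and Gupta 2019), and the second comes from the definition of a subgradient.

## 3 Sequential learning with a cognitive bias

Let $r_t(z)=1+\gamma$ if the datum $z$ was classified correctly in some round $s<t$, and let $r_t(z)=1$ otherwise. This is formula (10) of the source paper. A *negative flip* is a mistake on a datum that was classified correctly earlier. Theorem 3 of the source paper assumes that none occurs.

The datum $z_t$ has weight $r_t(z_t)$ before the prediction of round $t$ and weight $r_{t+1}(z_t)$ after it. This gives two regrets:

$$\mathrm{Regret}(T;\mathbf u)=\sum_{t=1}^T r_{t+1}(z_t)\bigl(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\bigr),\tag{4}$$

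$$\mathrm{Regret}^-(T;\mathbf u)=\sum_{t=1}^T r_t(z_t)\bigl(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\bigr).\tag{5}$$

The source paper prints (5) but analyzes (4): the proof of its Lemma 2 gives weight $1+\gamma$ to every correct round, including the first correct prediction on a datum.

## 4 Endowment-induced OGD

E-OGD is the update (1) with

$$\eta_t=\frac{c\,a_t}{\sqrt t},\qquad a_t=\begin{cases}1+\gamma&\text{if }\hat y_t=y_t,\\1&\text{otherwise.}\end{cases}\tag{6}$$

We work under the conditions

$$c=\frac{\sqrt2R}{G(1+\gamma)},\qquad \|\mathbf w_t\|\le R,\ \ \|\mathbf g_t\|\le G\ \ (t\le T),\qquad \mathbf u\in\mathcal W,\ \ \|\mathbf u\|\le R.\tag{7}$$

When $\mathcal W$ lies in the ball of radius $R$ about the origin, every $\mathbf u\in\mathcal W$ is allowed. The results of this section are proved in Appendix A.

### 4.1 Theoretical Analysis of E-OGD

The absence of negative flips serves only to identify the multipliers in (6) with the weights in (4).

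**Lemma 1.** *If round $t$ is not a negative flip, then $a_t=r_{t+1}(z_t)$.*

The main theorem follows.

**Theorem 1.** *Under (7), E-OGD satisfies, for every $1\le p\le T$,*

$$\sum_{t=p}^T a_t\bigl(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\bigr)\le B\bigl(2\sqrt T-\sqrt{p-1}\bigr).\tag{8}$$

*In particular, if no negative flip occurs, then*

$$\mathrm{Regret}(T;\mathbf u)\le2\sqrt2RG(1+\gamma)\sqrt T.\tag{9}$$

Formula (9) is Theorem 3 of the source paper with the two corrections above. Formula (8) also gives its estimate (25), which is derived there separately.

The idea of the proof is to track

$$q_t=2-\frac{\|\mathbf w_t-\mathbf u\|^2}{4R^2}.$$

The squared length of step $t$ lowers this quantity by at most $1/(2t)$. Since $q_t\ge1$, what remains is at least $q_t\sqrt{(t-1)/t}$. This factor is exactly the rate at which $c/\sqrt t$ decays, so a single inequality accounts for both the error of the step and the change in its width.

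We turn to stochastic learning, where we assume that the losses below are integrable.

**Theorem 2.** *Let the data be i.i.d. from $\mathcal D$, and fix $\mathbf u$ and $1\le p\le T$. Suppose that, almost surely, (7) holds, no negative flip occurs, and $r_t=r_p$ for all $t\ge p$. Let $\mathcal D_p$ have density proportional to $r_p$ with respect to $\mathcal D$, and let $\bar{\mathbf w}$ be the average of $\mathbf w_p,\dots,\mathbf w_T$. Then*

$$E_{z_{1:T}}E_{z\sim\mathcal D_p}\bigl[\ell(\bar{\mathbf w};z)-\ell(\mathbf u;z)\bigr]\le\frac{B\bigl(2\sqrt T-\sqrt{p-1}\bigr)}{T-p+1}.\tag{10}$$

*If the losses are $G$-Lipschitz on $\mathcal W$, the bound also holds for the density proportional to $\bar r=\frac1T\sum_{t=1}^Tr_t$, after adding $2\gamma RG(p-1)/T$ to the right-hand side.*

Theorem 4 of the source paper is stated for $\bar r$, but its proof treats $\bar r$ as equal to $r_p$. Formula (10) is the bound for $r_p$. We do not claim the version for $\bar r$ without the additional term.

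### 4.2 Necessity of the Corrections

No proof can give (9) for the printed weights.

**Theorem 3.** *For every $\gamma>0$, there is a data sequence with logistic loss and bounded $\mathcal W$ such that (7) holds with $\mathbf u=\mathbf 0$, no negative flip occurs, and for every odd $T$,*

$$\mathrm{Regret}^-(T;\mathbf 0)\ge(T-1)\log\cosh(c/4).$$

The printed weights do admit a weaker bound.

**Corollary 1.** *Assume (7), no negative flips, and losses that are $G$-Lipschitz on $\mathcal W$. If $K$ distinct data are classified correctly in the first $T$ rounds, then*

$$\mathrm{Regret}^-(T;\mathbf u)\le2B\sqrt T+2\gamma RGK.$$

The bound on the comparator is needed even for $T=1$. Take $\mathcal W=\mathbb R$, $R=G=1$ and $\ell_1(w)=-w/2$. Both $w_1$ and $w_2$ lie in $[-1,1]$. Yet either regret against $u>0$ is at least $u/2$, which is unbounded.

## 5 Related Work

Zinkevich (2003) introduced the analysis of OGD through the squared distance to a comparator, and our proof starts with his expansion of that distance. E-OGD is OGD on the losses $a_t\ell_t$, so the shortest earlier route to (9) is to run his argument on those losses. Meunier and Hendrickx (2027, Corollary 3.7) move weights into gradients in the same way.

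For decreasing step widths, this argument is still the one given by Hazan (2019, Theorem 3.1), Gibson and Acharya (2025, Theorem 1), and Meunier and Hendrickx (2027, Lemma 3.3 and Corollary 4.5). After the one-round expansion, it has four stages:

1. Rearrange the weighted differences of distances by summation by parts.
2. Check the signs of the new coefficients, bound the distances, and telescope.
3. Prove and apply $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
4. Combine the two resulting bounds.

Our proof replaces these stages with one scalar inequality and one telescoping sum. The saving lies in the structure of the argument. The underlying facts are the classical ones, and our scalar inequality expresses the same concavity of the square root as stage 3.

The use of a potential follows Bansal and Gupta (2019). They analyze a constant step width $\eta$ with the potential $\|\mathbf w_t-\mathbf u\|^2/(2\eta)$ and remark that decreasing widths also work. Weibel et al. (2025) give potential proofs for anytime versions of Follow-The-Regularized-Leader and online Frank–Wolfe. These arguments leave an error in each round, which is summed afterward. Our contribution to this method is the reflected and shifted distance $q_t$, which absorbs that error. The passage from (8) to (10) is the online-to-batch conversion of Cesa-Bianchi, Conconi, and Gentile (2004).

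## 6 Conclusion and Open Problems

We derived the regret bound of E-OGD from one telescoping inequality, with no loss in the constant. We also identified the weights for which the bound is true, and showed that it fails for the printed ones.

The proof of (8) works for any multipliers $a_t\in[0,1+\gamma]$. A learner that stores its correctly classified data can therefore take $a_t=r_t(z_t)$ and bound (5) by $2B\sqrt T$, even when negative flips occur. We leave open how much memory is needed to make (5) sublinear.

## A Proofs of Theorems and Lemmas

The first two proofs form the entire argument for the main theorem.

*Proof of Lemma 1.* If round $t$ is correct, both sides equal $1+\gamma$. If it is a mistake but not a negative flip, then $z_t$ was not classified correctly in any round $s\le t$, and both sides equal $1$. □

*Proof of Theorem 1.* Put

$$\rho_t=a_t\bigl(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\bigr),\qquad q_t=2-\frac{\|\mathbf w_t-\mathbf u\|^2}{4R^2}.$$

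For $t\le T$, (6) and (7) give $q_t\ge1$, $\ \|\eta_t\mathbf g_t\|^2\le2R^2/t$, and $\eta_t=2R^2a_t/(B\sqrt t)$. Hence

$$\begin{aligned}
q_{t+1}&\ge q_t-\frac{\|\eta_t\mathbf g_t\|^2}{4R^2}+\frac{\eta_t\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle}{2R^2}&&\text{by (2), expanding the square}\\
&\ge\Bigl(1-\frac1{2t}\Bigr)q_t+\frac{\rho_t}{B\sqrt t}&&\text{by }q_t\ge1\text{ and (3)}\\
&\ge\sqrt{1-\frac1t}\;q_t+\frac{\rho_t}{B\sqrt t}&&\text{since }\Bigl(1-\frac1{2t}\Bigr)^2\ge1-\frac1t.
\end{aligned}$$

That is, $\rho_t\le B(\sqrt t\,q_{t+1}-\sqrt{t-1}\,q_t)$. Summing, and using $q_{T+1}\le2$ and $q_p\ge1$, we get

$$\sum_{t=p}^T\rho_t\le B\bigl(\sqrt T\,q_{T+1}-\sqrt{p-1}\,q_p\bigr)\le B\bigl(2\sqrt T-\sqrt{p-1}\bigr).$$

This is (8). Taking $p=1$ and applying Lemma 1 gives (9). □

We now prove the stochastic bound.

*Proof of Theorem 2.* Write $b\ge0$ for the right-hand side of (10). Condition on $z_{1:p-1}$, and let $E'$ be the conditional expectation. This fixes $r_p$, the normalizer $H=E_{z\sim\mathcal D}[r_p(z)]\ge1$, and the convex function

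$$f(\mathbf w)=E_{z\sim\mathcal D}\bigl[r_p(z)\bigl(\ell(\mathbf w;z)-\ell(\mathbf u;z)\bigr)\bigr].$$

For $p\le t\le T$, Lemma 1 gives $a_t=r_{t+1}(z_t)=r_p(z_t)$. The vector $\mathbf w_t$ is determined by $z_{1:t-1}$, of which $z_t$ is independent. Therefore $E'[\rho_t]=E'[f(\mathbf w_t)]$. By convexity and (8),

$$E'[f(\bar{\mathbf w})]\le\frac1{T-p+1}\,E'\Bigl[\sum_{t=p}^T\rho_t\Bigr]\le b.$$

Dividing by $H\ge1$ and averaging over $z_{1:p-1}$ proves (10).

The conditioning also fixes $\bar r$, and $0\le r_p-\bar r\le\gamma(p-1)/T$. For $G$-Lipschitz losses, $|\ell(\bar{\mathbf w};z)-\ell(\mathbf u;z)|\le2RG$. Replacing $r_p$ by $\bar r$ thus changes $f(\bar{\mathbf w})$ by at most $2\gamma RG(p-1)/T$. We divide by $E_{z\sim\mathcal D}[\bar r(z)]\ge1$ and average as before. □

The last two proofs concern the printed weights.

*Proof of Theorem 3.* Take $\ell(\mathbf w;z)=\log(1+e^{-y\langle\mathbf w,\mathbf x\rangle})$ and

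$$R=\log(1+\gamma),\qquad G=\sqrt2,\qquad \mathcal W=[-R,R]\times\{0\},\qquad \mathbf x_t=(1,1/t).$$

Then (7) holds with $c=R/(1+\gamma)$. Let $y_1=1$, and let $y_t=(-1)^t$ for $t\ge2$. The data are distinct, so no negative flip occurs and $r_t(z_t)=1$ for all $t$.

Write $\mathbf w_t=(v_t,0)$. Round $t$ adds

$$\frac{c\,a_t\,y_t}{\sqrt t\,(1+e^{y_tv_t})}$$

to $v_t$ and clips the result to $[-R,R]$. We show by induction that $v_{t+1}\ge v_t\ge c/2$ for every even $t$. At the start, $v_2=ca_1/2\ge c/2$.

Suppose that $t$ is even and $v_t\ge c/2$. Put $s=R/((2+\gamma)\sqrt t)\le R/2$. Round $t$ is correct and $e^{v_t}\le1+\gamma$, so

$$v_{t+1}\ge\min(R,v_t+s)\ge v_t.$$

Round $t+1$ is then a mistake. It lowers the first coordinate by at most $c/(\sqrt t\,(1+e^{-R}))=s$. Hence $v_{t+2}\ge\min(R-s,v_t)\ge c/2$, which completes the induction.

For even $t$, the regret of rounds $t$ and $t+1$ against $\mathbf 0$ is therefore at least

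$$\log(1+e^{-v_t})+\log(1+e^{v_t})-2\log2=2\log\cosh(v_t/2)\ge2\log\cosh(c/4).$$

Round 1 contributes zero, and the remaining rounds form $(T-1)/2$ such pairs. □

*Proof of Corollary 1.* The weights in (4) and (5) differ only in the $K$ rounds where a datum is classified correctly for the first time. In each of these rounds they differ by $\gamma$, and $|\ell_t(\mathbf w_t)-\ell_t(\mathbf u)|\le2RG$. The claim follows from (9). □

## B Another step width setting

The argument does not depend on the tuned value of $c$. Let $L=G(1+\gamma)$.

**Theorem 4.** *If $c>0$ is arbitrary and the other conditions in (7) hold, then*

$$\sum_{t=1}^Ta_t\bigl(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\bigr)\le\Bigl(\frac{2R^2}{c}+cL^2\Bigr)\sqrt T.$$

*Proof.* Put $Q_t=4R^2+2c^2L^2-\|\mathbf w_t-\mathbf u\|^2$, so that $Q_t\ge2c^2L^2$ for $t\le T$. By (2) and (3),

$$Q_{t+1}-\frac{2c\rho_t}{\sqrt t}\ge Q_t-\frac{c^2L^2}{t}\ge\Bigl(1-\frac1{2t}\Bigr)Q_t\ge\sqrt{1-\frac1t}\;Q_t.$$

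Multiplying by $\sqrt t$ and summing gives $2c\sum_{t=1}^T\rho_t\le\sqrt T\,Q_{T+1}\le(4R^2+2c^2L^2)\sqrt T$. □
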